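# A SHORT PROOF OF WEAK CONVERGENCE FOR TWO METHODS FOR SOLVING EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Anh and Hien gave an extragradient method and a linesearch method for computing a common solution of a monotone equilibrium problem and a weakly continuous pseudomonotone one in a real Hilbert space. We derive both of their weak convergence theorems from one elementary lemma. A single inequality gives the uniqueness of the weak cluster point and identifies it, and the linesearch is analysed with no case distinction on the step sizes. The regularization parameters are assumed to be bounded away from zero, as the original proofs require, and two slips in the formulation of the linesearch result are corrected. Examples show that the statements are false without these three corrections.

*Mathematics Subject Classification.* 65K15, 90C33, 47J25.

*Key words and phrases.* equilibrium problems, pseudomonotone, extragradient method, Armijo linesearch, weak convergence.

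## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $C\subseteq\mathcal H$ is nonempty, closed and convex, and $F,f:C\times C\to\mathbb R$ vanish on the diagonal. For $h\in\{F,f\}$, the equilibrium problem of Blum and Oettli [5] has the solution set
$$Sol(h,C)=\{p\in C:\ h(p,u)\ge0\ \ \forall u\in C\}.$$
We are concerned with the problem
$$\text{Find } x^*\in\Omega:=Sol(F,C)\cap Sol(f,C).\tag{1.1}$$
A bifunction $h$ is *monotone* if $h(x,y)+h(y,x)\le0$ for all $x,y\in C$, and *pseudomonotone* if $h(x,y)\ge0$ implies $h(y,x)\le0$. It is *Lipschitz-type continuous* with constants $c_1,c_2>0$ if
$$h(x,z)-h(x,y)-h(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2\quad\forall x,y,z\in C.$$

Monotone problems are commonly solved by proximal steps [7], which Takahashi and Takahashi [17] combined with viscosity approximation. For pseudomonotone problems, Quoc, Muu and Nguyen [15] adapted the extragradient method of Korpelevich [12]. In the absence of a Lipschitz-type condition, one uses a linesearch followed by a projection, in the manner of [11, 16]; see also [2]. From these steps, Anh and Hien [3] built two algorithms for (1.1). Their main results, Theorems 3.1 and 3.7 of [3], assert weak convergence of the two algorithms.

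The closest other proofs known to us are those of Dinh, Son and Anh [10], Dinh, Hai and Kim [9], and Deng, Hu and Fang [8], which concern related algorithms. We prove both theorems of [3] by an argument that removes three parts of these proofs.

1. The linesearch proofs in [3], [8, Theorem 1] and [9, Theorem 3.3] branch according to whether the step sizes tend to zero. The proof in [3] also branches on whether the residual eventually vanishes, and keeps track of the blocks of indices where it does. We show that the last rejected trial point approaches the iterate whatever the step sizes do. This is estimate (3.6), and it makes all these cases unnecessary.

2. In [3, 9], convergence of the whole sequence comes from comparing two subsequences by Opial's condition. The limit is then identified by a lemma of Takahashi and Toyoda [18] and another passage to the limit. The single inequality (2.10) replaces these three arguments. It also identifies the limit of the first algorithm in general, which [3, Remark 3.2] does only in two special cases.

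3. The proofs in [3, 9, 10] use firm nonexpansiveness of the resolvent and an extragradient lemma quoted from [1]. We add the inequalities that characterize the iterates and obtain all the residuals together. No subdifferential calculus or lemma on recursive sequences is needed, and one lemma treats the outer iteration of both algorithms.

Several ingredients are classical. Lemma 2.3 is Minty's argument [13, 5], and the cancellation leading to (3.2) is that of [12, 15]. Absorbing summable errors into a decreasing quantity is the usual quasi-Fejér device [6]. The expansion behind (2.10) is the one behind Opial's condition [14], and its connection with asymptotic centres and projections of Fejér sequences is known; see [4, Section 3]. Examining the last rejected trial point is standard for Armijo rules [11, 16]. Our contribution is the shorter route through these ideas. Apart from elementary Hilbert space theory, the only result we quote is the solvability of the proximal subproblem, and it serves only to define the algorithms.

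Read literally, both theorems of [3] are false. Their proofs rely on three conventions that differ from the printed statements:

- the parameters $\beta_k$ stay away from zero in the first theorem as well as the second;
- the linesearch constant $\sigma$ is compared with $1/\lambda_k$, not with $\lambda_k$;
- the point projected in the second algorithm is $y^k$, not $x^k$.

We adopt these conventions, and Remark 3.3 gives a counterexample to each literal reading. All other hypotheses are those of [3] or weaker.

## 2. Preliminaries

Weak convergence is written $\rightharpoonup$, and $Pr_D$ is the metric projection onto a nonempty closed convex set $D$. We use the identity
$$2\langle x-y,u-y\rangle=\|x-y\|^2+\|y-u\|^2-\|x-u\|^2.\tag{2.1}$$
If $\psi$ is a real convex function on $D$ and $y$ minimizes $\psi+\frac12\|\cdot-x\|^2$ over $D$, then
$$\langle x-y,u-y\rangle\le\psi(u)-\psi(y)\quad\forall u\in D.\tag{2.2}$$
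Indeed, comparing $y$ with $y+\tau(u-y)$ for $\tau\in(0,1]$ and dividing by $\tau$ gives $0\le\psi(u)-\psi(y)+\langle y-x,u-y\rangle+\frac\tau2\|u-y\|^2$. Now let $\tau\downarrow0$. The case $\psi=0$ is the usual inequality for $Pr_D$.

The standing assumptions are those of [3]:

$(A_1)$ $F$ is monotone;

$(A_2)$ every $F(x,\cdot)$ is convex and lower semicontinuous;

$(A_3)$ $\limsup_{\tau\downarrow0}F(x+\tau(z-x),y)\le F(x,y)$ for all $x,y,z\in C$;

$(A_4)$ $f$ is pseudomonotone;

$(A_5)$ every $f(x,\cdot)$ is convex, and $f$ is weakly continuous, that is, $f(x^k,y^k)\to f(x,y)$ whenever $x^k\rightharpoonup x$ and $y^k\rightharpoonup y$ in $C$;

$(A_6)$ $\Omega\ne\emptyset$.

Both algorithms start from $x^0\in C$ and use parameters $\beta_k,\lambda_k>0$ and $\alpha_k\in[0,1]$. Given $x^k$, both first compute
$$y^k\in C\ \text{ such that }\ \langle x^k-y^k,u-y^k\rangle\le\beta_kF(y^k,u)\quad\forall u\in C,\tag{2.3}$$
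$$z^k=\operatorname{argmin}\{\lambda_kf(y^k,u)+\tfrac12\|u-y^k\|^2:u\in C\}.\tag{2.4}$$
Under $(A_1)$–$(A_3)$, problem (2.3) has a solution for every $x^k\in\mathcal H$ and $\beta_k>0$ (see [5, 7]). The objective in (2.4) is continuous and strongly convex, so it has a unique minimizer. By (2.2),
$$\langle y^k-z^k,u-z^k\rangle\le\lambda_k\,[f(y^k,u)-f(y^k,z^k)]\quad\forall u\in C.\tag{2.5}$$

**Algorithm 2.1** ([3]). Fix a mapping $g:\mathcal H\to\mathcal H$. For $k=0,1,\dots$:

*Step 1.* Compute $y^k$ and $z^k$ by (2.3) and (2.4).

*Step 2.* Compute $t^k=\operatorname{argmin}\{\lambda_kf(z^k,u)+\frac12\|u-y^k\|^2:u\in C\}$.

*Step 3.* Put $x^{k+1}=\alpha_kg(x^k)+(1-\alpha_k)t^k$.

**Algorithm 2.2** ([3]). Fix $\gamma\in(0,1)$ and $\sigma>0$. For $k=0,1,\dots$:

*Step 1.* Compute $y^k$ and $z^k$ by (2.3) and (2.4), and put $r^k=y^k-z^k$. If $r^k=0$, put $w^k=y^k$ and skip Step 2.

*Step 2.* Let $\theta_k$ be the first of the numbers $\theta=1,\gamma,\gamma^2,\dots$ for which
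$$f(y^k-\theta r^k,z^k)\le-\sigma\|r^k\|^2.\tag{2.6}$$
Put $\bar z^k=y^k-\theta_kr^k$ and select $v^k\in\partial f(\bar z^k,\cdot)(\bar z^k)$, so that
$$\langle v^k,u-\bar z^k\rangle\le f(\bar z^k,u)\quad\forall u\in C.\tag{2.7}$$
Put $H_k=\{u\in\mathcal H:\langle v^k,u-\bar z^k\rangle\le0\}$ and $w^k=Pr_{C\cap H_k}(y^k)$.

*Step 3.* Put $x^{k+1}=\alpha_kx^k+(1-\alpha_k)w^k$.

In [3] the algorithms stop when $x^k=y^k=z^k$. In that event $x^k\in\Omega$ by (2.3) and (2.5), so we consider only infinite sequences.

**Lemma 2.3.** *Under $(A_1)$–$(A_5)$,*
$$\Omega=\{p\in C:\ F(u,p)\le0\ \text{ and }\ f(u,p)\le0\ \ \forall u\in C\}.$$
*In particular, $\Omega$ is closed and convex.*

*Proof.* The inclusion $\subseteq$ follows from $(A_1)$ and $(A_4)$. Conversely, let $p$ belong to the right-hand side, and let $h\in\{F,f\}$, $u\in C$ and $u_\tau=p+\tau(u-p)$ with $\tau\in(0,1]$. Then
$$0=h(u_\tau,u_\tau)\le\tau h(u_\tau,u)+(1-\tau)h(u_\tau,p)\le\tau h(u_\tau,u).$$
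Dividing by $\tau$ and letting $\tau\downarrow0$ gives $h(p,u)\ge0$, by $(A_3)$ or $(A_5)$. The last assertion holds because $F(u,\cdot)$ and $f(u,\cdot)$ are convex and lower semicontinuous. $\square$

The next lemma contains everything that the two theorems have in common.

**Lemma 2.4.** *Assume $(A_1)$–$(A_6)$. Let $g:\mathcal H\to\mathcal H$ be nonexpansive, let $\alpha_k\in[0,1]$ with $\limsup\alpha_k<1$, and suppose that $\sum\alpha_k<\infty$ or that $g$ is the identity. Let $x^{k+1}=\alpha_kg(x^k)+(1-\alpha_k)w^k$, where $w^k\in C$ and $d_k\ge0$ satisfy*
$$\|w^k-p\|^2+d_k\le\|x^k-p\|^2\quad\forall p\in\Omega,\ k\ge0.\tag{2.8}$$

(i) *The sequence $\{x^k\}$ is bounded and $d_k\to0$.*

(ii) *Suppose also that $\liminf\beta_k>0$, $\liminf\lambda_k>0$, and that the points given by (2.3) and (2.4) satisfy $x^k-y^k\to0$ and $y^k-z^k\to0$. Then there is $x^*\in\Omega$ with $x^k\rightharpoonup x^*$ and $Pr_\Omega(x^k)\to x^*$.*

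*Proof.* (i) Let $p\in\Omega$. By (2.8) and nonexpansiveness,
$$\|x^{k+1}-p\|\le\|x^k-p\|+\alpha_k\|g(p)-p\|.$$
Under either alternative, therefore, $\{x^k\}$ is bounded, and the numbers $e_k=\sum_{j\ge k}\alpha_j\|g(x^j)-x^j\|$ are finite and tend to $0$. They do not depend on $p$. The triangle inequality gives
$$\|x^{k+1}-p\|+e_{k+1}\le\|x^k-p\|+e_k-(1-\alpha_k)\big(\|x^k-p\|-\|w^k-p\|\big).\tag{2.9}$$
Thus $\|x^k-p\|+e_k$ is nonincreasing, $\|x^k-p\|$ converges, and $\|x^k-p\|-\|w^k-p\|\to0$. By (2.8), $d_k\to0$.

(ii) Let $x^{k_j}\rightharpoonup q$. Then $y^{k_j}\rightharpoonup q$, $z^{k_j}\rightharpoonup q$ and $q\in C$. Fix $u\in C$. Dividing (2.5) by $\lambda_k$ and passing to the limit along $k_j$ gives $f(q,u)\ge0$, hence $f(u,q)\le0$. By $(A_1)$ and (2.3),
$$F(u,y^k)\le\beta_k^{-1}\langle y^k-x^k,u-y^k\rangle\to0.$$
Since $F(u,\cdot)$ is weakly lower semicontinuous by $(A_2)$, we get $F(u,q)\le0$. So $q\in\Omega$ by Lemma 2.3.

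Put $c=\lim\|x^k-q\|$ and $p^k=Pr_\Omega(x^k)$. For each fixed $k$,
$$c^2+\|p^k-q\|^2=\lim_{j\to\infty}\|x^{k_j}-p^k\|^2\le\big(\|x^k-p^k\|+e_k\big)^2\le\big(\|x^k-q\|+e_k\big)^2.\tag{2.10}$$
Here the equality comes from expanding the square about $q$, and the first inequality from iterating (2.9) with $p=p^k$. The right-hand side tends to $c^2$, so $p^k\to q$. Thus every weak cluster point of the bounded sequence $\{x^k\}$ equals $\lim p^k$, which proves both assertions. $\square$

## 3. Convergence theorems

The first result is Theorem 3.1 of [3], where $g$ is a contraction with constant less than $1/\sqrt2$. Nonexpansiveness suffices.

**Theorem 3.1.** *Assume $(A_1)$–$(A_6)$. Let $f$ be Lipschitz-type continuous with constants $c_1,c_2$, let $L=\max\{2c_1,2c_2\}$, and let $g$ be nonexpansive. Suppose that*
$$\sum_{k=0}^\infty\alpha_k<\infty,\qquad\{\lambda_k\}\subset[a,b]\subset(0,1/L),\qquad\liminf_{k\to\infty}\beta_k>0.\tag{3.1}$$
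*Then the sequences $\{x^k\},\{y^k\},\{z^k\},\{t^k\}$ of Algorithm 2.1 have a common weak limit $x^*\in\Omega$, and $Pr_\Omega(x^k)\to x^*$ strongly.*

*Proof.* Let $p\in\Omega$. Apply (2.3) with $u=p$, (2.5) with $u=t^k$, and (2.2) for the minimizer $t^k$ with $u=p$. Since $F(y^k,p)\le0$ and $f(z^k,p)\le0$, we obtain
$$\begin{aligned}
\langle x^k-y^k,p-y^k\rangle&\le0,\\
\langle y^k-z^k,t^k-z^k\rangle&\le\lambda_k\,[f(y^k,t^k)-f(y^k,z^k)],\\
\langle y^k-t^k,p-t^k\rangle&\le-\lambda_kf(z^k,t^k).
\end{aligned}$$
Add these inequalities and multiply by $2$. By the Lipschitz-type condition, the right-hand side is at most $bL(\|y^k-z^k\|^2+\|z^k-t^k\|^2)$. Expand the left-hand side by (2.1). The terms $\|y^k-p\|^2$ and $\|y^k-t^k\|^2$ cancel, and it follows that
$$\|t^k-p\|^2+(1-bL)\big(\|x^k-y^k\|^2+\|y^k-z^k\|^2+\|z^k-t^k\|^2\big)\le\|x^k-p\|^2.\tag{3.2}$$
This is (2.8) with $w^k=t^k$. By Lemma 2.4(i) the three differences tend to $0$, and Lemma 2.4(ii) completes the proof. $\square$

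The second result is Theorem 3.7 of [3], corrected as described in the introduction. No positive lower bound on $\alpha_k$ is required.

**Theorem 3.2.** *Assume $(A_1)$–$(A_6)$. Suppose that the subgradients $v^k$ called for in Algorithm 2.2 exist, and that they form a bounded sequence if the points $\bar z^k$ do. Let*
$$\limsup_{k\to\infty}\alpha_k<1,\qquad\{\lambda_k\}\subset[a,b]\subset(0,1/\sigma),\qquad\liminf_{k\to\infty}\beta_k>0.\tag{3.3}$$
*Then Algorithm 2.2 is well defined, the sequences $\{x^k\},\{y^k\},\{z^k\},\{w^k\}$ have a common weak limit $x^*\in\Omega$, and $Pr_\Omega(x^k)\to x^*$ strongly.*

We verify the hypotheses of Lemma 2.4, with $g$ the identity, in two steps.

**Step 1.** *The algorithm is well defined, $\{x^k\}$ is bounded, $x^k-y^k\to0$ and $y^k-w^k\to0$.*

*Proof of Step 1.* Taking $u=y^k$ in (2.5) gives
$$f(y^k,z^k)\le-\|r^k\|^2/b.\tag{3.4}$$
Suppose $r^k\ne0$. Since $\sigma<1/b$ and $f$ is continuous, (2.6) holds for all small $\theta$, so the linesearch ends. By (2.7) and Lemma 2.3, $\Omega\subseteq C\cap H_k$, so $w^k$ exists.

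For $p\in\Omega$, (2.3) and (2.2) give
$$\langle x^k-y^k,p-y^k\rangle\le0,\qquad\langle y^k-w^k,p-w^k\rangle\le0.$$
Both also hold when $r^k=0$, since then $w^k=y^k$. Adding them and using (2.1), we get
$$\|w^k-p\|^2+\|x^k-y^k\|^2+\|y^k-w^k\|^2\le\|x^k-p\|^2.$$
Now apply Lemma 2.4(i).

**Step 2.** *We have $r^k\to0$.*

*Proof of Step 2.* Only the indices with $r^k\neq0$ matter, and we restrict $k$ to them. Bounded sequences in $C$ have weakly convergent subsequences with limits in $C$, so $(A_5)$ makes $f$ bounded on bounded sets. By convexity and (3.4),
$$f\Big(y^k,\ y^k-\frac{r^k}{1+\|r^k\|}\Big)\le\frac{f(y^k,z^k)}{1+\|r^k\|}\le-\frac{\|r^k\|^2}{b(1+\|r^k\|)}.$$
The left-hand side is bounded, hence so is $\{r^k\}$. Consequently $\{z^k\}$, $\{\bar z^k\}$ and $\{v^k\}$ are bounded.

The trial $\theta=1$ always fails in (2.6), because $f(z^k,z^k)=0$. So $\theta_k\le\gamma$, and there is always a last rejected point $s^k=y^k-(\theta_k/\gamma)r^k\in C$. It satisfies $f(s^k,z^k)>-\sigma\|r^k\|^2$, which with (3.4) gives
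$$(1/b-\sigma)\|r^k\|^2\le f(s^k,z^k)-f(y^k,z^k).\tag{3.5}$$

At the accepted point, (2.6) and (2.7) give $\sigma\|r^k\|^2\le\langle v^k,\bar z^k-z^k\rangle=(1-\theta_k)\langle v^k,r^k\rangle$. Hence $\sigma\|r^k\|^2\le\langle v^k,r^k\rangle$. Using $\theta_k/\gamma\le1$, then $\theta_kr^k=y^k-\bar z^k$, and then $w^k\in H_k$, we obtain
$$\sigma\gamma\|s^k-y^k\|^2\le\sigma\theta_k\|r^k\|^2\le\langle v^k,y^k-\bar z^k\rangle\le\langle v^k,y^k-w^k\rangle\to0.\tag{3.6}$$

Every subsequence has a further subsequence along which $y^k$ and $z^k$ converge weakly. Along it, $s^k$ has the same weak limit as $y^k$ by (3.6), so the right-hand side of (3.5) tends to $0$ by $(A_5)$. Therefore $r^k\to0$.

The theorem now follows from Steps 1 and 2 and Lemma 2.4(ii). $\square$

**Remark 3.3.** None of the three corrections can be omitted. In each example below, $C=\mathcal H$, assumptions $(A_1)$–$(A_6)$ hold, and $\Omega=\{0\}$.

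(a) Theorem 3.1 of [3] asks only that $\beta_k>0$. Its proof uses $(y^k-x^k)/\beta_k\to0$, for which the condition $\liminf\beta_k>0$, stated in Theorem 3.7 of [3], is tacitly assumed. Take $\mathcal H=\mathbb R$, $F(x,y)=x(y-x)$, $f=0$, $g=0$, $x^0=1$ and $\alpha_k=\beta_k=2^{-k-1}$. Then
$$x^{k+1}=\frac{1-\alpha_k}{1+\beta_k}\,x^k,$$
so $x^k$ converges to a positive number, which is not in $\Omega$.

(b) Theorem 3.7 of [3] asks that $\sigma<\beta/2$ with $\beta=\liminf\lambda_k$. Its proof, however, takes $z^k$ to minimize $f(y^k,\cdot)+\frac\beta2\|\cdot-y^k\|^2$. This means $\lambda_k=1/\beta$ and $\sigma\lambda_k<1/2$, a case covered by (3.3).

The printed condition is insufficient even if every linesearch ends. Take $\mathcal H=\mathbb R$, $F=0$, $f(x,y)=x(y-x)$, $x^0=1$, $\beta_k=1$, $\sigma=\alpha_k=\frac12$ and $\lambda_k=2(1-\varepsilon_k)$, where $\varepsilon_k=2^{-k-2}$. For $x^k>0$, the test (2.6) reads
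$$(1-\theta\lambda_k)(1-\theta)\ge1-\varepsilon_k.$$
The search ends with $\theta_k\le\varepsilon_k$, and $w^k=(1-\theta_k\lambda_k)x^k$. Thus $x^{k+1}\ge(1-\varepsilon_k)x^k$, and $x^k$ stays away from $0$. Here $\sup\lambda_k=1/\sigma$, so the upper bound on $\lambda_k$ in (3.3) is sharp.

(c) Algorithm 2.2 is printed in [3] with $w^k=Pr_{C\cap H_k}(x^k)$, whereas the proof of Lemma 3.5 there uses $Pr_{C\cap H_k}(y^k)$. Take $\mathcal H=\mathbb R^2$,
$$F(x,y)=\tfrac12(y_1-y_2)^2-\tfrac12(x_1-x_2)^2,\qquad f(x,y)=\tfrac12y_2^2-\tfrac12x_2^2,$$
with $\beta_k=\lambda_k=1$, $\sigma=\frac14$, $\alpha_k=\frac12$ and $x^0=(1,0)$. Then $y^0=(\frac23,\frac13)$ and $r^0\ne0$. Since $f(\cdot,x^0)\le0$, (2.7) gives $x^0\in H_0$. The printed rule therefore yields $x^k=x^0\notin\Omega$ for all $k$.

## 4. Application to variational inequalities

Let $G:C\to\mathcal H$ be monotone and continuous, and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Let $B:C\to\mathcal H$ be pseudomonotone, meaning that $\langle B(x),y-x\rangle\ge0$ implies $\langle B(y),y-x\rangle\ge0$. Assume that $B(x^k)\to B(x)$ whenever $x^k\rightharpoonup x$ in $C$. This last condition, which is ordinary continuity in finite dimension, is not stated in [3, Section 4]; we impose it to secure $(A_5)$. Put
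$$F(x,y)=\langle G(x),y-x\rangle+\varphi(y)-\varphi(x),\qquad f(x,y)=\langle B(x),y-x\rangle.$$
Then $\Omega$ is the set of common solutions of two variational inequalities, and
$$z^k=Pr_C(y^k-\lambda_kB(y^k)),\qquad t^k=Pr_C(y^k-\lambda_kB(z^k)).$$

**Theorem 4.1.** *Let $G$, $\varphi$ and $B$ be as above, with $\Omega\ne\emptyset$. Let $\{x^k\}$ be generated in one of the following ways:*

(i) *by Algorithm 2.1, where $B$ is $L$-Lipschitz, $g$ is nonexpansive and (3.1) holds;*

(ii) *by Algorithm 2.2, where $v^k=B(\bar z^k)$ and (3.3) holds.*

*Then $x^k\rightharpoonup x^*=\lim Pr_\Omega(x^k)\in\Omega$.*

*Proof.* Assumptions $(A_1)$–$(A_6)$ follow directly from the hypotheses. In case (i),
$$f(x,z)-f(x,y)-f(y,z)=\langle B(x)-B(y),z-y\rangle\le\tfrac L2\|x-y\|^2+\tfrac L2\|y-z\|^2,$$
so Theorem 3.1 applies. In case (ii), weak sequential compactness shows that $B$ is bounded on bounded sets, so Theorem 3.2 applies. $\square$
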